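# How Many Smoothing Parameters Does Continuation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuation minimizes a nonsmooth regularized risk by solving smoothed problems with a decreasing smoothing parameter. To reach accuracy $\epsilon$, standard schemes use order $\log(1/\epsilon)$ values of this parameter. We determine the complexity, in calls to the smoothed losses, when only $K$ values may be used. For $n$ samples and a $\mu$-strongly convex regularizer, it is $\Theta(\sqrt{n\kappa}\,\log^{(K)}(\kappa/n))$, where $\kappa=1/(\mu\epsilon)$ and $\log^{(K)}$ is the $K$-fold logarithm, floored at one. Thus, continuation is necessary for the optimal rate, but $\log^*(\kappa/n)$ stages suffice. In the batch setting, we also find the leading constant. Under an error bound with exponent $\theta\in(1/2,1)$, fixed smoothing is polynomially slower than continuation, and order $\log\log(1/\epsilon)$ values are necessary and sufficient. The lower bounds hold for all randomized methods, even when the smoothing parameters are chosen adaptively.

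## 1 Introduction

Many nonsmooth losses in machine learning are maxima of affine functions. Nesterov (2005) showed that such a loss can be replaced by a smooth approximation, to which accelerated solvers apply. The approximation has a parameter $\gamma$, which we call its *level*. Its bias is of order $\gamma$, and its gradient has Lipschitz constant of order $1/\gamma$.

Continuation starts at a high level and lowers it in stages (Becker, Bobin, and Candès 2011). Zheng, Zhang, and Kwok (2016) analyzed a version called CNS, which divides $\gamma$ by a constant after each stage. With an accelerated solver, it needs $O(1/\sqrt\epsilon)$ iterations on strongly convex problems. Allen-Zhu and Hazan (2016) gave closely related black-box reductions. Under an error bound with exponent $\theta$, the homotopy method of Xu et al. (2016) needs $\tilde O(\epsilon^{\theta-1})$ iterations. These three methods all use order $\log(1/\epsilon)$ levels.

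Zheng, Zhang, and Kwok (2016) also argued that $S$ stages of continuation are about $S$ times faster than fixed smoothing. However, their argument compares two upper bounds. It does not exclude a better algorithm that uses one level, nor does it show that all $S$ levels are useful. Existing lower bounds (Woodworth and Srebro 2016; Ouyang and Xu 2021) do not settle these questions, as they place no limit on the number of levels.

In this paper, we treat the number of levels as a resource and determine how it trades against oracle calls. On strongly convex problems, each extra level replaces the overhead by its logarithm. This reduces the number of stages needed for the optimal rate from $\log(1/\epsilon)$ to $\log^*(1/\epsilon)$, which is best possible up to an additive constant. When the objective grows more sharply than a quadratic, each extra level improves the exponent of $1/\epsilon$.

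Our algorithms run existing solvers on new schedules. The main technical contribution is the lower bound. We construct losses that can be minimized quickly only by using a level in a prescribed interval.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{prox}_{\gamma h}(z)$ is the minimizer of $h(\cdot)+\|\cdot-z\|^2/(2\gamma)$. The minimum value is the Moreau envelope $h_\gamma(z)$. The number of times $\ln$ must be applied to $t$ to obtain a value at most 1 is $\log^*t$.

## 2 Related Work

Consider the problem

$$\min_x P(x)\equiv\frac1n\sum_{i=1}^nf_i(x)+r(x),\qquad f_i(x)=\max_{u\in\mathcal U}\,[\langle A_ix,u\rangle-Q(u)]. \tag{1}$$

Here $\mathcal U$ is compact and convex, $Q$ is continuous and convex, and $r$ is a proper closed convex function with an available proximal operator. The optimal value is $P^*$. After rescaling, $\|A_i\|\le1$ and $\mathcal U$ lies in the unit ball. Thus $f_i(x)=h(A_ix)$ for a convex 1-Lipschitz function $h$.

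As in the examples of Zheng, Zhang, and Kwok (2016), we smooth with the squared Euclidean norm:

$$\tilde f_{i,\gamma}(x)=\max_{u\in\mathcal U}\Big[\langle A_ix,u\rangle-Q(u)-\frac\gamma2\|u\|^2\Big]=h_\gamma(A_ix). \tag{2}$$

This function is 1-Lipschitz and has a $(1/\gamma)$-Lipschitz gradient. Let $\tilde P_\gamma$ be the smoothed objective, and let $\Delta_\gamma(x)=\tilde P_\gamma(x)-\inf\tilde P_\gamma$. For $\gamma'\le\gamma$,

$$\tilde P_\gamma\le\tilde P_{\gamma'}\le P\le\tilde P_\gamma+\gamma/2. \tag{3}$$

We use four known solvers for $\tilde P_\gamma$. The last two require $r$ to be $\mu$-strongly convex.

1. **PSG** is the proximal stochastic subgradient method with averaging. Its standard guarantees are derived in Appendix A.
2. **APG** (Tseng 2008). After $m$ full gradients, $\tilde P_\gamma(x_m)-\tilde P_\gamma(z)\le2\|x_0-z\|^2/(\gamma m^2)$ for every $z\in\mathrm{dom}\,r$.
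3. **Katyusha** (Allen-Zhu 2017). It reduces the expected value of $\Delta_\gamma$ by any factor $\rho\ge1$ using $O((n+\sqrt{n/(\mu\gamma)})(1+\ln\rho))$ sample gradients.
4. **Prox-ITEM** (Taylor and Drori 2023; Upadhyaya et al. 2026). Let $\chi=1+1/(\mu\gamma)$. After $m$ full gradients, the squared distance to the minimizer is divided by at least $1+\Lambda_m/\chi$, where $\Lambda_m\ge m^2$ and $\Lambda_{m+1}\ge(1-\chi^{-1/2})^{-2}\Lambda_m$. We need this solver only for the constant in Theorem 2.

Our lower bounds start from the maxima of affine functions of Nemirovski and Yudin (1983). We use random rotations and orthogonal copies as in Woodworth and Srebro (2016), and a norm term that controls distant queries as in Diakonikolas and Guzmán (2020). For a single smooth strongly convex function, the exact lower bound is due to Drori and Taylor (2022). The new difficulty is that a query at a high level may reveal many affine pieces at once.

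Similar trade-offs occur in learning with few rounds of adaptivity. Selection of the best arms takes $\log^*$ rounds (Agarwal et al. 2017), and regret minimization takes $\log\log$ rounds (Perchet et al. 2016). Wu and Grimmer (2026) use $\log\log(1/\epsilon)$ restart targets for a different purpose, namely adaptation to unknown growth constants.

## 3 Continuation with Few Levels

A method knows $r$, $\epsilon$ and the constants that define the problem class. A *call* specifies $(i,x,\gamma)$ and returns $\tilde f_{i,\gamma}(x)$ and $\nabla\tilde f_{i,\gamma}(x)$. The case $n=1$ is the batch setting.

A *$K$-level method* uses at most $K$ distinct values of $\gamma$ in each run. It may be randomized, choose its levels adaptively, and return to earlier levels. Let $N_K$ be the least $T$ such that, in every dimension, some $K$-level method with at most $T$ calls achieves $P(x)-P^*\le\epsilon$ with probability at least $1/2$ on every problem in the class. All proofs are in the appendices.

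### 3.1 Strongly Convex Objectives

**Assumption 1.** The regularizer $r$ is $\mu$-strongly convex, and $\kappa\equiv1/(\mu\epsilon)\ge3200\,n$.

The second condition excludes only low accuracy, which PSG reaches in $O(n)$ calls at one level. Define

$$L_0=(\kappa/n)^{1/4},\qquad L_{s+1}=\max\{1,\ln L_s\}.$$

Moving from level $\gamma_{s-1}$ to level $\gamma_s$ costs about $\gamma_s^{-1/2}\ln(\gamma_{s-1}/\gamma_s)$, up to a common factor. A stage at a moderately high level can therefore afford an exponentially large jump. Algorithm 1 applies this observation at every stage.

> **Algorithm 1.** Continuation with $K$ levels for strongly convex problems.
>
> 1. If $L_s=1$ for some $1\le s<K$, replace $K$ by the first such $s$.
> 2. For $1\le s<K$, set $\gamma_s=\epsilon_s=4\epsilon L_s^2L_{s+1}^2$.
> 3. With $\xi=1/(2L_K)$, set $\gamma_K=4(1-\xi)\epsilon$ and $\epsilon_K=\xi^2\epsilon/64$.
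> 4. Obtain $\tilde x_0$ from $\lceil\sqrt{n\kappa}\,\rceil$ steps of PSG on $\tilde P_{\gamma_1}$.
> 5. For $s=1,\dots,K$, obtain $\tilde x_s$ from $\tilde x_{s-1}$ by reducing the expected value of $\Delta_{\gamma_s}$ by the factor $\rho_s=16\epsilon L_{s-1}^2L_s^2/\epsilon_s$.
> 6. Output $\tilde x_K$.

The last level can be nearly twice as large as (3) would allow. This is justified by the following lemma.

**Lemma 1.** Under Assumption 1, $P(x)-P^*\le\gamma/4+\Delta_\gamma(x)+\sqrt{2\gamma\Delta_\gamma(x)}$.

#### Complexity in the Stochastic Setting

**Theorem 1.** Under Assumption 1, for every $K\ge1$,

$$N_K=\Theta\big(\sqrt{n\kappa}\,L_K\big),$$

with absolute constants. Algorithm 1 with Katyusha attains the upper bound. The lower bound holds for $r=\frac\mu2\|\cdot\|^2$.

**Corollary 1.** The optimal complexity $O(\sqrt{n\kappa})$ is attainable if and only if $K\ge\log^*(\kappa/n)-O(1)$.

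For $K=1$, Theorem 1 shows that every fixed-smoothing method loses a factor of order $\ln(\kappa/n)$. The logarithmic gain predicted for accelerated CNS is therefore intrinsic. On the other hand, very few stages are needed to obtain it. For example, $L_3=1$ whenever $\kappa/n\le10^{26}$.

#### Complexity in the Batch Setting

**Theorem 2.** Let $n=1$. Under Assumption 1, $N_K=(\frac12+o(1))\sqrt\kappa\,L_K$ as $L_K\to\infty$, uniformly in $K$. The upper bound is attained deterministically. In particular, as $\kappa\to\infty$,

$$N_1\sim\tfrac18\sqrt\kappa\,\ln\kappa,\qquad N_2\sim\tfrac12\sqrt\kappa\,\ln\ln\kappa,\qquad N_3\sim\tfrac12\sqrt\kappa\,\ln\ln\ln\kappa.$$

The levels in Algorithm 1 depend on $\epsilon$, whereas those of CNS do not. If one set of levels must serve all accuracies, a geometric schedule is unavoidable.

**Proposition 1.** Let $n=1$, and fix $\mu$, $C>0$ and a set $\Gamma$ of levels. Suppose that for all small $\epsilon$, accuracy $\epsilon$ is attainable under Assumption 1 with $C\sqrt\kappa$ calls at levels in $\Gamma$. Then $\Gamma$ meets $(\epsilon,50e^{3C}\epsilon)$ for all small $\epsilon$.

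### 3.2 General Convex Objectives

We now replace strong convexity by an error bound of the kind used by Xu et al. (2016). Throughout this subsection, $n=1$.

**Assumption 2.** The solution set $X^*$ is nonempty, and $P(0)-P^*\le1$. For given $\theta\in[0,1]$ and $c\ge1$, we have $\mathrm{dist}(x,X^*)\le c\,(P(x)-P^*)^\theta$ whenever $0<P(x)-P^*\le1$.

The case $\theta=0$ imposes only a distance bound, strong convexity gives $\theta=1/2$, and polyhedral objectives have $\theta=1$. Write $\lambda=2\theta-1$. Algorithm 2 halves the error repeatedly, as restart schemes do, but shares each level among many restarts.

> **Algorithm 2.** Continuation with $K$ levels under an error bound.
>
> 1. Take positive thresholds $\epsilon_0,\dots,\epsilon_K$ with $\epsilon_K\le\epsilon$, and set $x=0$.
> 2. For $\delta=1,\frac12,\frac14,\dots$, while $\delta>\epsilon$, let $s$ be the first index with $\epsilon_s<\delta$.
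>    - If $s=0$, update $x$ by $\lceil64c^2\delta^{\lambda-1}\rceil$ steps of PSG at level $\epsilon_K/2$.
>    - If $s\ge1$, update $x$ by $\lceil4c\sqrt{\delta^\lambda/\epsilon_s}\,\rceil$ steps of APG at level $\epsilon_s/2$.
> 3. Output $x$.

**Theorem 3.** Let Assumption 2 hold with $c=1$. For all sufficiently small $\epsilon$ and all $K\ge1$, the following hold with constants depending only on $\theta$.

1. If $0\le\theta<1/2$, then $N_K=\Theta(\epsilon^{-(1-\theta)})$.
2. If $1/2<\theta<1$, then $N_K=\Theta(\epsilon^{-\beta_K})$, where
$$\beta_K=\frac{2(1-\theta)}{2-(2\theta-1)^K}.$$

For $\theta=3/4$, the exponents for one, two and three levels are $1/3$, $2/7$ and $4/15$, and their limit is $1/4$. In general, $\beta_K-(1-\theta)=\Theta(\lambda^K)$, which gives the following.

**Corollary 2.** For $1/2<\theta<1$, the optimal complexity $O(\epsilon^{-(1-\theta)})$ is attainable if and only if

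$$K\ge\frac{\ln\ln(1/\epsilon)}{\ln(1/\lambda)}-O(1).$$

At $\theta=1$, our bounds match up to a factor of order $K^{3/2}$.

**Proposition 2.** Let Assumption 2 hold with $\theta=1$. If $\rho\equiv\epsilon^{-1/K}\ge16$ and $c\ge20\sqrt{K\rho}$, then $N_K=\Omega(c\sqrt{\rho/K})$ and $N_K=O(Kc\sqrt\rho)$.

Hence, attaining the $O(c\log(1/\epsilon))$ complexity of Xu et al. (2016) for all $c$ requires $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ levels. Table 1 collects the results.

**Table 1.** Dependence on $\epsilon$ in the batch setting. In the last row, $c$ is large.

| objective | calls with fixed $K$ | calls with continuation | levels needed |
|---|---|---|---|
| $\theta<1/2$ | $\epsilon^{\theta-1}$ | $\epsilon^{\theta-1}$ | $1$ |
| strongly convex | $\epsilon^{-1/2}\log^{(K)}(1/\epsilon)$ | $\epsilon^{-1/2}$ | $\log^*(1/\epsilon)$ |
| $1/2<\theta<1$ | $\epsilon^{-\beta_K}$ | $\epsilon^{\theta-1}$ | $\log\log(1/\epsilon)$ |
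| $\theta=1$ | $c\,\epsilon^{-1/(2K)}$ | $c\log(1/\epsilon)$ | $\log^{1-o(1)}(1/\epsilon)$ |

## 4 Conclusion

We determined how the cost of nonsmooth regularized risk minimization depends on the number of smoothing levels. Continuation is unnecessary for $\theta<1/2$. It saves a logarithmic factor under strong convexity, and a polynomial factor for $1/2<\theta<1$. In the last two cases, far fewer levels suffice than geometric schedules use.

The lower bounds concern the whole class (1) and the oracle (2). They do not cover methods that exploit the formula of a particular loss, or that move the center of the smoothing term as augmented Lagrangian methods do. The $\log\log(1/\epsilon)$ gap in the number of levels at $\theta=1$ remains open.

## Appendix A: Upper Bounds

### Guarantees for PSG

Let $r$ be $\mu$-strongly convex with $\mu\ge0$. PSG iterates $x_{t+1}=\mathrm{prox}_{\eta_tr}(x_t-\eta_tp_t)$, where $p_t=\nabla\tilde f_{i,\gamma}(x_t)$ for a uniformly random $i$. For $z\in\mathrm{dom}\,r$, optimality of $x_{t+1}$ gives

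$$\langle p_t,x_{t+1}-z\rangle+r(x_{t+1})-r(z)\le\frac{\|x_t-z\|^2-\|x_{t+1}-x_t\|^2-(1+\mu\eta_t)\|x_{t+1}-z\|^2}{2\eta_t}.$$

Use convexity at $x_t$, the 1-Lipschitz property, and the inequality $2a-a^2/(2\eta_t)\le2\eta_t$. With $D_t=\mathbb E\|x_t-z\|^2$, we obtain

$$\mathbb E\tilde P_\gamma(x_{t+1})-\tilde P_\gamma(z)\le2\eta_t+\frac{D_t-(1+\mu\eta_t)D_{t+1}}{2\eta_t}.$$

If $\|x_1-z\|\le R$, take $\eta_t=R/(2\sqrt m)$. The average $\hat x$ of $x_2,\dots,x_{m+1}$ satisfies

$$\mathbb E\tilde P_\gamma(\hat x)-\tilde P_\gamma(z)\le2R/\sqrt m. \tag{4}$$

If $\mu>0$, take instead $x_1=\arg\min r$ and $z=\arg\min\tilde P_\gamma$, so that $D_1\le1/\mu^2$. With $\eta_t=2/(\mu t)$ and weights $t+1$, the sum telescopes. The weighted average satisfies

$$\mathbb E\Delta_\gamma(\hat x)\le\frac{16m+1}{\mu m(m+3)}\le\frac{16}{\mu m}. \tag{5}$$

### Proof of Lemma 1

Stacking the matrices $A_i/\sqrt n$ and the dual variables $u_i/\sqrt n$ reduces the claim to $n=1$. Let $\bar x$ minimize $\tilde P_\gamma$, and let $u$ and $\bar u$ be the maximizers in (2) at $x$ and $\bar x$.

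Since $-A^\top\bar u\in\partial r(\bar x)$, the point $\bar x$ minimizes $\Phi(\cdot)=\langle A\,\cdot,\bar u\rangle-Q(\bar u)+r(\cdot)$. As $P\ge\Phi$, we get $P^*\ge\tilde P_\gamma(\bar x)+\frac\gamma2\|\bar u\|^2$. Strong concavity in (2) gives

$$\tilde P_\gamma(x)\ge\Phi(x)-\tfrac\gamma2\|\bar u\|^2+\tfrac\gamma2\|u-\bar u\|^2,$$

so $\Delta_\gamma(x)\ge\frac\gamma2\|u-\bar u\|^2$. Moreover, $\mathrm{prox}_{\gamma h}(Ax)=Ax-\gamma u$, and thus

$$h(Ax)\le h(Ax-\gamma u)+\gamma\|u\|=h_\gamma(Ax)+\gamma\|u\|-\tfrac\gamma2\|u\|^2.$$

Using $\|u\|,\|\bar u\|\le1$, we conclude that

$$\begin{aligned}P(x)-P^*&\le\Delta_\gamma(x)+\gamma(\|u\|-\|u\|^2)+\tfrac\gamma2(\|u\|^2-\|\bar u\|^2)\\&\le\Delta_\gamma(x)+\gamma/4+\gamma\|u-\bar u\|.\end{aligned}$$

The last term is at most $\sqrt{2\gamma\Delta_\gamma(x)}$. ∎

### Upper Bounds in Theorems 1 and 2

Step 1 of Algorithm 1 does not change $L_K$. By (5), $\mathbb E\Delta_{\gamma_1}(\tilde x_0)\le16\epsilon L_0^2$. If stage $s-1$ ends with expected gap at most $\epsilon_{s-1}$, then by (3) stage $s$ starts with expected gap at most $\frac32\gamma_{s-1}\le16\epsilon L_{s-1}^2L_s^2$. By induction, $\mathbb E\Delta_{\gamma_s}(\tilde x_s)\le\epsilon_s$ for all $s$.

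With probability at least $1/2$, the final gap is therefore at most $\xi^2\epsilon/32$. Lemma 1 then bounds the error by $(1-\xi+\xi^2/32+\xi/2)\epsilon\le\epsilon$.

For $s<K$, we have $\ln\rho_s=O(L_s)$ and $n=\sqrt{n\kappa}/L_0^2\le\sqrt{n\kappa}/(L_sL_{s+1})$. Katyusha thus spends $O(\sqrt{n\kappa}/L_{s+1})$ calls in stage $s$. Since $L_{s-1}=e^{L_s}\ge2L_s$ for $1\le s<K$, these costs sum to $O(\sqrt{n\kappa})$. In the last stage, $\gamma_K\ge2\epsilon$ and

$$\ln\rho_K\le2L_K+4\ln L_K+O(1).$$

This gives the bound in Theorem 1.

For $n=1$, PSG is deterministic, and we replace Katyusha as follows. From a point with gap $\Delta$, the squared distance to the minimizer is at most $2\Delta/\mu$. Prox-ITEM divides it by $\rho$ within $\lceil\sqrt\chi\rceil+\lceil\frac12\sqrt\chi\ln\rho\rceil$ calls. Then $\lceil2\sqrt\chi\rceil$ steps of APG give gap at most $\Delta/\rho$.

The early stages still cost $O(\sqrt\kappa)$ in total. In the last stage, $\sqrt\chi=\frac12\sqrt\kappa\,(1+O(1/L_K))$. The total is $\frac12\sqrt\kappa\,(L_K+O(1+\ln L_K))$. ∎

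### Upper Bounds in Theorem 3 and Proposition 2

Suppose a round of Algorithm 2 starts with error at most $\delta$. Then some $z\in X^*$ is within distance $c\delta^\theta$. By (4) or the APG bound, the round ends with $\tilde P_\gamma(x)-\tilde P_\gamma(z)\le\delta/4$. Since $\gamma\le\delta/2$, (3) shows that the new error is at most $\delta/2$. The output is thus $\epsilon$-accurate.

The quantities inside the ceilings are at least 1, so rounding at most doubles the cost. It remains to choose the thresholds and sum geometric series.

For $\theta<1/2$, use one level, with $\epsilon_0=1$ and $\epsilon_1=\epsilon$. As $\lambda<0$, the cost is $O(\sqrt{\epsilon^{\lambda-1}})=O(\epsilon^{\theta-1})$.

For $\theta>1/2$, the rounds with index $s\ge1$ have $\delta\le\epsilon_{s-1}$, and together cost $O(c\sqrt{\epsilon_{s-1}^\lambda/\epsilon_s})$. When $\theta=1$, the choice $\epsilon_s=\epsilon^{s/K}$ gives $O(Kc\sqrt\rho)$.

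When $1/2<\theta<1$, set

$$T_s=2^{s-K}T,\qquad\epsilon_0=T_0^{-1/(1-\lambda)},\qquad\epsilon_s=\epsilon_{s-1}^\lambda/T_s^2.$$

For each $s\ge0$, the rounds with index $s$ cost $O(T_s)$, so the total is $O(T)$. Also,

$$\ln\frac1{\epsilon_K}=\frac{\lambda^K\ln T_0}{1-\lambda}+2\sum_{s=1}^K\lambda^{K-s}\ln T_s=\frac{\ln T}{\beta_K}-O(1),$$

uniformly in $K$. Hence $\epsilon_K\le\epsilon$ for some $T=O(\epsilon^{-\beta_K})$. ∎

## Appendix B: Hard Instances

The basic object is a chain of affine functions with one extra coordinate $w$. The matrix $A_i$ always sets $w=0$, but the proximal point at level $\gamma$ has $w$ of order $-\gamma$. At high levels, this shift hides the undiscovered part of the chain. At low levels, the chain is discovered one piece at a time.

### Blocks

Let $v_1,\dots,v_M\in\mathbb R^d$ be orthonormal, with $d>M$. Take $q\in[0,1)$ and positive numbers $\sigma$, $g_k$, $\delta_k$. Define

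$$y_k(x)=g_k\langle v_k,x\rangle+\delta_k,\qquad\bar\ell_k=q\sum_{l\le k}y_l,\qquad\ell_k=\bar\ell_{k-1}+y_k,$$

with $\bar\ell_0=0$. Then

$$\ell_{k+1}-\ell_k=y_{k+1}-(1-q)y_k,\qquad\bar\ell_k=(1-q)\bar\ell_{k-1}+q\ell_k. \tag{6}$$

All these functions vanish at $\bar x=-\sum_k(\delta_k/g_k)v_k$. Let $G=\max_k\|\nabla\ell_k\|$, fix $R\ge\|\bar x\|$, and put $W(x)=2G(\|x\|-R)$. For $0\le m\le M$, define

$$F^{[m]}=\max\{W,\ell_1,\dots,\ell_m\},\qquad h^{[m]}(x,w)=\max\{\sigma w/2,\ \sigma w+F^{[m]}(x)\}.$$

The *block* is $h=h^{[M]}$, and its loss is $\phi(x)=h(x,0)$. Note that $\phi\ge0=\phi(\bar x)$. The *weight* of the block is $\sigma^2+4G^2$, which bounds the squared Lipschitz constant of $h$.

The function $Q=h^*$ is continuous on its compact domain, as (1) requires. Indeed, $F=F^{[M]}$ satisfies $F\ge W$, with equality far from the origin. So $F^*$ has as its domain the ball of radius $2G$, is at most $2GR$ there, and equals $2GR$ on the boundary. Being convex and lower semicontinuous, it is continuous on that ball. Finally, $h^*(tu,(1+t)\sigma/2)=tF^*(u)$ for $t\in[0,1]$ and $\|u\|\le2G$, and these points make up the domain of $h^*$.

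For $a\ge0$, we call the open interval $(a,b)$ a *window* of the block if

$$\delta_{k+1}<(1-q)(\delta_k-ag_k^2)\quad\text{for all }k<M,\qquad b>4\delta_1/\sigma^2. \tag{7}$$

The window is empty if $a\ge b$. Let $\Pi_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$.

**Lemma 2.** Fix a block with window $(a,b)$. The following holds for all sufficiently small $\alpha>0$, independently of $d$ and the $v_k$. Suppose $0\le t<M$ and

$$|\langle v_k,x\rangle|\le\alpha\|\Pi_tx\|\quad\text{for all }k>t. \tag{8}$$

Then for every level $\gamma\notin(a,b)$, the envelopes $h_\gamma$ and $h^{[t+1]}_\gamma$ have the same value and gradient at $(x,0)$.

*Proof.* Let $m=t+1$ if $\gamma\le a$, and $m=t$ otherwise. Put $(x',w')=\mathrm{prox}_{\gamma h^{[m]}}(x,0)$. It suffices to show that $h(x',w')=h^{[m]}(x',w')$. Since $h^{[m]}\le h^{[t+1]}\le h$, all three functions then have the same proximal point and envelope value.

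The optimality condition gives $w'\le-\gamma\sigma/2$. Subgradients of $W$ are radial, so it also gives

$$x'=\nu\Big(x-\gamma\sum_{k\le m}p_k\nabla\ell_k\Big)\quad\text{for some }\nu,p_k\in[0,1], \tag{9}$$

where we take $\nu=0$ if $x'=0$.

By (6) and (7), $\ell_k(0)\le\delta_1$ for all $k$. If $\|x'\|>2R+\delta_1/G$, then $W(x')>\ell_k(x')$ for all $k$, and we are done. So assume that $\|x'\|\le2R+\delta_1/G$. Below, constants in $O(\alpha)$ depend only on the numerical parameters of the block.

For $\alpha\le1/2$, (8) implies $\|\Pi_tx\|\le2\|\Pi_mx\|$. By (9), $\Pi_mx'=\nu\Pi_mx$. Hence

$$\nu|\langle v_k,x\rangle|\le2\alpha\|x'\|=O(\alpha)\quad\text{for }k>t. \tag{10}$$

In particular, $y_k(x')=\delta_k+O(\alpha)$ for $k>m$. For small $\alpha$, (6) and (7) then give $\ell_{m+1}(x')>\dots>\ell_M(x')$. It remains to bound $\ell_{m+1}(x')$ when $m<M$.

*Case $\gamma\le a$.* In the sum in (9), only $\nabla\ell_m$ has a component along $v_m$, and that component is $g_m$. With (10), this gives $y_m(x')\ge\delta_m-ag_m^2-O(\alpha)$. By (6) and (7), $\ell_{m+1}(x')<\ell_m(x')$ for small $\alpha$.

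*Case $\gamma>a$.* Here $\gamma\ge b$ and $m=t$. Let $H=h^{[t]}(x',w')-\sigma w'$. Then $\ell_k(x')\le H$ for $k\le t$, and

$$H\ge-\sigma w'/2\ge b\sigma^2/4>\delta_1.$$

By (6), $\bar\ell_t(x')\le(1-(1-q)^t)H$. By (7), $\delta_{t+1}\le(1-q)^t\delta_1$. Therefore, for small $\alpha$,

$$\ell_{t+1}(x')\le H-(1-q)^t(b\sigma^2/4-\delta_1)+O(\alpha)<H.\qquad∎$$

### Combining Blocks

Equip each block with a regularizer $\psi$, which is either a positive multiple of $\|\cdot\|^2$ or the indicator of a ball centered at 0. Call the block *$(T,\epsilon)$-hard* if $T<M$ and the constraints $x\perp v_{T+1},\dots,v_M$ raise the minimum of $\phi+\psi$ by more than $\epsilon$. This property does not depend on $d$ or the $v_k$.

Given finitely many blocks indexed by $j$, take $n$ copies of each. Copy $(i,j)$ has its own variable $x_{ij}\in\mathbb R^d$ and an independent, uniformly random orthonormal frame. Set

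$$f_i(x)=\sum_j\phi_{ij}(x_{ij}),\qquad r(x)=\frac1n\sum_{i,j}\psi_j(x_{ij}). \tag{11}$$

If the block weights sum to at most 1, this is an instance of (1). The matrix $A_i$ selects the variables $x_{ij}$, rotates each of them, and appends the coordinates $w=0$. Only the $A_i$ are random. Both the objective and the Moreau envelopes separate over the copies.

**Lemma 3.** Take $(T,\epsilon)$-hard blocks of total weight at most 1, each with a window. Consider a method that leaves at least one of the windows unused in every run. For large $d$, the following hold on (11) with probability at least $2/3$.

1. If $n=1$ and at most $T$ calls are made, the error exceeds $\epsilon$.
2. If at most $nT/2$ calls are made, the error exceeds $\epsilon/2$.

*Proof.* Choose $\alpha$ small enough for Lemma 2 in every block. We may also require that (8), for any $t\le T$, forces $\phi(x)+\psi(x)$ to exceed its minimum by more than $\epsilon$. Indeed, $\epsilon$-accurate points have norm bounded independently of $d$. Removing their components along $v_{T+1},\dots,v_M$ does not increase $\psi$, and under (8) it increases $\phi$ by at most $\alpha\sqrt M\|x\|$. For small $\alpha$, this would contradict hardness.

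Fix a copy $(i,j)$, and condition on the method's random seed and all other frames. Define a modified run in which the $t$th call to $f_i$ uses $h^{[t]}$ in place of $h$ for this copy. Stop this run if it attempts a $(T+1)$th call to $f_i$.

For $0\le t\le T$, let $x^t$ be the $(i,j)$ part of the $(t+1)$th query to $f_i$ in the modified run. If the run produces an output after exactly $t$ such calls, use that output instead. If neither occurs, set $x^t=0$.

The vector $x^t$ depends only on $v_1,\dots,v_t$. Given these, each later $v_k$ is uniform on the unit sphere of their complement. By Markov's inequality,

$$\Pr\big(|\langle v_k,x^t\rangle|>\alpha\|\Pi_tx^t\|\big)\le\frac1{\alpha^2(d-M)}.$$

For large $d$, a union bound shows that with probability at least $2/3$, every $x^t$ satisfies (8), for all copies simultaneously.

On this event, let $j$ index a window unused by the true run, and let $f_i$ be called at most $T$ times in that run. By Lemma 2 and induction on the calls, the true run coincides with the modified run for $(i,j)$. Its output therefore has error more than $\epsilon$ on this copy. This proves the first claim. For the second, at least half of the $f_i$ receive at most $T$ calls. ∎

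By averaging, the method fails with probability at least $2/3$ on some fixed instance. Lemma 3 applies to every $K$-level method if there are $K+1$ disjoint windows. It applies to every method if some window is empty.

## Appendix C: Lower Bounds

### Strongly Convex Objectives

**Lemma 4.** Let $q=\sqrt{\mu a}\in(0,1/2)$, $\sigma>0$ and $\delta\ge5\epsilon(1-2q)^{-T}$. With $\psi=\frac\mu2\|\cdot\|^2$, there is a $(T,\epsilon)$-hard block with window $(a,5\delta/\sigma^2)$ and weight $\sigma^2+4\mu\delta/q$.

*Proof.* Take $\delta_k=\delta(1-2q)^{k-1}$ and $g_k^2=\mu\delta_k/q$. Then $ag_k^2=q\delta_k$, so (7) follows from $1-2q<(1-q)^2$. Since

$$\|\nabla\ell_{k+1}\|^2-\|\nabla\ell_k\|^2=g_{k+1}^2-(1-q^2)g_k^2<0,$$

we have $G^2=g_1^2=\mu\delta/q$.

By (6), $\bar\ell_M$ is a convex combination of $0,\ell_1,\dots,\ell_M$. Thus $\bar\ell_M\le\phi$, with equality at $\bar x$. Its gradient is $q\sum_kg_kv_k=-\mu\bar x$, so $\bar x$ minimizes $\phi+\psi$. By strong convexity, every $x\perp v_{T+1},\dots,v_M$ has error at least

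$$\frac\mu2\sum_{k=T+1}^M\frac{\delta_k^2}{g_k^2}=\frac q2\sum_{k=T+1}^M\delta_k.$$

As $M\to\infty$, this tends to $\delta(1-2q)^T/4\ge5\epsilon/4$. Take $M$ large. ∎

**Lower bound in Theorem 2.** Fix $\zeta\in(0,1/10]$, and let $L_K$ be sufficiently large in terms of $\zeta$ alone. Then $L_{s-1}=e^{L_s}$ for $1\le s\le K$, and $\kappa\ge L_K^4$ is also large. Put

$$B_1=4(1+6\zeta),\qquad\tau=\frac{L_K}{(1+\zeta)^2\sqrt{B_1}}\ge1,\qquad T=\lfloor\tau\sqrt\kappa\rfloor.$$

For $j\ge1$, define

$$\sigma_j^2=\zeta2^{-j-1},\qquad Y_j=(1+\zeta)^2\tau\sqrt{B_j},\qquad B_{j+1}=25\sigma_j^{-2}e^{2Y_j/(1+\zeta)}.$$

The $B_j$ increase and satisfy $B_j\ge2^j$. Hence $Y_j\ge\tau2^{j/2}$ and $Y_j\ge Y_1=L_K$. For a constant $C_\zeta$ depending only on $\zeta$, it follows that

$$Y_{j+1}\le C_\zeta Y_je^{Y_j/(1+\zeta)}\le e^{Y_j}.$$

By induction, $Y_{K+1}\le L_0=\kappa^{1/4}$, and so

$$B_{K+1}\le\sqrt\kappa. \tag{12}$$

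For $1\le j\le K$, apply Lemma 4 with $a=\epsilon B_j$, $\sigma=\sigma_j$ and $\delta=5\epsilon e^{2Y_j/(1+\zeta)}$. Its hypotheses hold because $q=\sqrt{B_j/\kappa}\le\kappa^{-1/4}\le\zeta/4$, which gives

$$(1-2q)^{-T}\le e^{2(1+\zeta)qT}\le e^{2Y_j/(1+\zeta)}.$$

The window is $(\epsilon B_j,\epsilon B_{j+1})$. By (12), $4\mu\delta/q=\frac45\sigma_j^2B_{j+1}/\sqrt{\kappa B_j}\le\sigma_j^2$. These $K$ blocks therefore have total weight at most $\zeta$.

Add one block with $q=a=0$, $M=T+1$, $g_k^2=\zeta/4$, $\sigma^2=1-2\zeta$ and the same $\psi$. Let its $\delta_k$ decrease strictly within $[(1+\zeta)\epsilon,(1+2\zeta)\epsilon]$. Its weight is $1-\zeta$. It has window $(0,\epsilon B_1)$, since $(1+6\zeta)(1-2\zeta)>1+2\zeta$.

For this block, $x\perp v_M$ implies $\phi(x)\ge(1+\zeta)\epsilon$. On the other hand, $M\le\kappa^{3/4}+1$, so

$$\phi(\bar x)+\psi(\bar x)\le\frac{8M\epsilon}{\zeta\kappa}<\zeta\epsilon.$$

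Thus it is also $(T,\epsilon)$-hard.

We have $K+1$ hard blocks with disjoint windows and total weight at most 1. Lemma 3 gives $N_K\ge T+1>\tau\sqrt\kappa$. Finally, $\tau/L_K\to1/2$ as $\zeta\to0$. ∎

**Lower bound in Theorem 1.** First let $n=1$ and $\kappa\ge1600$. If $L_K$ exceeds a suitable absolute constant, use the preceding blocks with $\zeta=1/10$. Otherwise, apply Lemma 4 with

$$a=100\epsilon,\qquad\delta=10\epsilon,\qquad\sigma^2=1/2,\qquad T=\lfloor\sqrt\kappa/40\rfloor.$$

Here $q=10/\sqrt\kappa$ and $(1-2q)^T\ge1/2$. The weight is $1/2+4/\sqrt\kappa\le1$, and the window is empty. In both cases, Lemma 3 applies to all $K$-level methods with $T=\Omega(\sqrt\kappa L_K)$.

For general $n$, construct these blocks with $(n\mu,2\epsilon)$ in place of $(\mu,\epsilon)$. Then (11) has $r=\frac\mu2\|\cdot\|^2$. The construction uses $\kappa/(2n)\ge1600$ in place of $\kappa$, and its iterated logarithm is at least $L_K/2$. The second part of Lemma 3 gives $N_K>nT/2=\Omega(\sqrt{n\kappa}L_K)$. ∎

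**Proof of Proposition 1.** For small $\epsilon$, Lemma 4 applies with $a=\epsilon$, $\sigma^2=1/2$, $\delta=5e^{3C}\epsilon$ and $T=\lfloor C\sqrt\kappa\rfloor$. The weight is $1/2+20e^{3C}/\sqrt\kappa\le1$, and the window is $(\epsilon,50e^{3C}\epsilon)$. By Lemma 3, $\Gamma$ must meet this window. ∎

### General Convex Objectives

**Lemma 5.** Let $\delta>\epsilon$, $\sigma>0$ and $M\ge1$. There is an $(M-1,\epsilon)$-hard block, with $\psi$ the indicator of a ball, whose window and weight are

$$\Big(\frac{c^2\delta^\lambda}{65M^2},\ \frac{8\delta}{\sigma^2}\Big)\qquad\text{and}\qquad\sigma^2+\frac{256M\delta^{1-\lambda}}{c^2}.$$

Its minimum is 0, and $\phi(0)\le2\delta$. Every $x$ in the ball with $\phi(x)>0$ is within distance $c\,\phi(x)^\theta$ of a minimizer.

*Proof.* Take $q=0$, $\delta_k=\delta(2-k/M)$, $R=c\delta^\theta/2$ and $g_k=4\delta\sqrt M/R$. Let the ball have radius $R$. Substitution verifies (7), the weight, and the bound on $\phi(0)$. Also $\|\bar x\|\le R/2$, so the minimum is 0. If $x\perp v_M$, then $\phi(x)\ge\delta$, which gives hardness.

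The point $2\bar x$ lies in the ball and has $\ell_k(2\bar x)\le-\delta$ for all $k$. Let $x$ lie in the ball, with $E=\phi(x)>0$. At $(\delta x+2E\bar x)/(\delta+E)$, the functions $W,\ell_1,\dots,\ell_M$ are all nonpositive, so this point is a minimizer. Its distance from $x$ is at most

$$\frac{2RE}{\delta+E}\le2R(E/\delta)^\theta=cE^\theta.\qquad∎$$

For $\theta\ge1/2$, the error bound passes to the sum (11), because $\sum_jE_j^{2\theta}\le(\sum_jE_j)^{2\theta}$.

**Lower bounds in Theorem 3.** For any $\theta<1$, take one block with $\delta=2\epsilon$, $\sigma^2=1/4$ and $M=\lfloor(2\epsilon)^{\theta-1}/46\rfloor$. Then $M^2\delta^{1-\lambda}\le1/2116$, so the window is empty and the weight is below 1. For small $\epsilon$, Assumption 2 holds, and Lemma 3 gives

$$N_K=\Omega(\epsilon^{\theta-1})\quad\text{for every }K. \tag{13}$$

Now let $1/2<\theta<1$ and $M=\lfloor c_\theta\epsilon^{-\beta_K}\rfloor$, where $c_\theta>0$ is a small constant chosen below. If $M<(2\epsilon)^{\theta-1}$, then (13) already proves the claim. Otherwise, take blocks $j=0,\dots,K$ from Lemma 5 with

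$$\sigma_j^2=2^{-j-2},\qquad\delta^{(0)}=2\epsilon,\qquad(\delta^{(j+1)})^\lambda=2080\cdot2^jM^2\delta^{(j)}.$$

The left endpoint of window $j+1$ then equals the right endpoint of window $j$.

Let $z_j=\ln(M^2(\delta^{(j)})^{1-\lambda})$. We have $z_0\ge0$ and

$$\lambda z_{j+1}=z_j+(1-\lambda)\ln(2080\cdot2^j).$$

So $z_j$ and $\delta^{(j)}$ increase, and the windows are disjoint. Summing the recursion gives $\lambda^Kz_K\le z_0+O(1)$, uniformly in $K$. By the choice of $M$,

$$z_0-\lambda^K\ln M=(2-\lambda^K)\ln M+(1-\lambda)\ln(2\epsilon)\le\ln(2c_\theta).$$

Since $\lambda^K(K+10)$ is bounded, a small enough $c_\theta$, depending only on $\theta$, ensures that $z_K\le\ln M-(K+10)\ln2$. Hence, for all $j\le K$,

$$256M(\delta^{(j)})^{1-\lambda}=256e^{z_j}/M\le\sigma_j^2.$$

The total weight is thus at most $2\sum_j\sigma_j^2\le1$. The same inequality gives $\delta^{(j)}\le2^{-j-10}$, so $P(0)-P^*\le1$. Assumption 2 holds, and Lemma 3 gives $N_K\ge M$. ∎

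**Lower bound in Proposition 2.** Apply Lemma 5 for $j=0,\dots,K$ with

$$\sigma^2=\frac1{4K},\qquad\delta^{(j)}=2\epsilon(\rho/8)^j,\qquad M=\Big\lfloor\frac{c\sqrt{\rho/K}}{130}\Big\rfloor\ge2.$$

Window $j$ ends at $32K\delta^{(j)}$, and all later windows start at $32.5K\delta^{(j)}$ or above. The windows are therefore disjoint. Since $256M/c^2\le1/(10K)$, the total weight is at most 1. Finally, $P(0)-P^*\le2\sum_j\delta^{(j)}\le4\delta^{(K)}=8^{1-K}\le1$. Lemma 3 gives $N_K\ge M$. ∎
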